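\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{itemsep=0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\h}{\hfill$\square$}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\sqri}{sqri}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
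\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{center}
{\large\bf Quasi-Near Convexity and Minty's Theorem\\ in Banach Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} By Minty's theorem, the domain of a maximal monotone operator on $\R^n$ is nearly convex. We determine how far this theorem extends to separable Banach spaces when near convexity is replaced by the {\em quasi-near convexity} of Long, Mordukhovich, and Nam. The domain of a maximal monotone operator of type (D) is shown to be quasi-nearly convex whenever its convex hull is not {\em Haar null} in its closed affine hull. No interior points are needed. For subdifferentials the condition is exact. Given the effective domain $D$ of a proper lower semicontinuous convex function $f$, all such functions with effective domain $D$ have quasi-nearly convex subdifferential domains if and only if $D$ is not Haar null in its closed affine hull, and if and only if the domain of $f^{**}$ has nonempty strong quasi-relative interior in the bidual. Otherwise, the subdifferential domain of a generic function contains no line segment at all. In particular, Minty's theorem fails in every infinite-dimensional Banach space.}

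\section{Introduction}

A classical theorem of Minty \cite{minty} states that the domain of a maximal monotone operator on $\R^n$ is {\em nearly convex}, i.e., it has a dense convex subset. This applies to the set of points at which a lower semicontinuous convex function has a subgradient. If the function is the optimal value of a perturbed convex program, this is the set of perturbations for which Lagrange multipliers exist. Minty's theorem is the origin of the theory of nearly convex sets and one of its main sources of examples; see \cite{bmw,mmw}.

Two infinite-dimensional substitutes are due to Rockafellar. He proved in \cite{r69} that Minty's conclusion holds in any Banach space if the convex hull of the domain has an interior point. Without interior points, he obtained in \cite{r70} the {\em virtual convexity} of domains in reflexive spaces. The latter property allows us to push compact subsets of the convex hull into the domain by small continuous displacements, but it produces no convex subsets of the domain.

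Long, Mordukhovich, and Nam \cite{lmn} recently proposed {\em quasi-near convexity} as the infinite-dimensional form of Minty's notion, and they developed separation and calculus results for it. A set has this property if it has a dense convex subset with nonempty quasi-relative interior. Interior points are not required; for instance, the domain of any linear operator qualifies. This raises a question that is not treated in \cite{lmn}: {\em does Minty's theorem hold for the new notion?}

We answer this question completely for subdifferentials on separable Banach spaces. The answer is governed by a generalized relative interior taken in the {\em bidual}, or equivalently by Christensen's notion of a {\em Haar null} set \cite{chr}. Let $D$ be the effective domain of a proper lower semicontinuous convex function $f$. Our main result, Theorem~\ref{main}, establishes the following dichotomy.
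\begin{enumerate}
\item If $D$ is not Haar null in its closed affine hull, or equivalently $\sqri(\dom f^{**})\ne\emptyset$, then $\dom\partial g$ is quasi-nearly convex for {\em every} lower semicontinuous convex function $g$ with effective domain $D$.
\item Otherwise, $\dom\partial g$ contains {\em no line segment} for a generic such function $g$.
\end{enumerate}
We prove the positive assertion also for all maximal monotone operators of type (D). In $\R^n$ its hypothesis is automatic, and we recover Minty's theorem. In every separable nonreflexive space it covers domains that have no interior points relative to their closed affine hulls. The negative assertion provides, for example, a convex function on $\ell_2$ whose subdifferential domain is dense and contains no segment.

The closest negative result known to us concerns ranges of subdifferentials in nonreflexive spaces. Building on \cite{read,klmw}, Mart\'in \cite{martin} renormed $c_0$ so that the norm-attaining functionals, which form the range of the duality mapping, contain no nontrivial convex cone. That phenomenon cannot occur in reflexive spaces. Bo\c t \cite{bot} has recently shown that, outside the class (D), even the closure of the domain of a maximal monotone operator may be nonconvex. The structure of Haar null convex sets was clarified by Matou\v skov\'a and Stegall \cite{ms}, Matou\v skov\'a \cite{mat}, and Ravasini \cite{rav}. We are not aware of an earlier connection between these sets and Minty's theorem.

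Section~2 fixes the terminology. Section~3 relates Haar null domains to generalized relative interiors in the bidual. The positive results are proved in Section~4 and the negative ones in Section~5. Section~6 combines them into the main theorem and presents consequences and examples.

\section{Preliminaries}

Throughout, $X$ is a real Banach space with closed unit ball $\B$, regarded as a subspace of its bidual $X^{**}$. We write $\la u,z\ra$ for the pairing of $u\in X^*$ and $z\in X^{**}$. The convex hull, indicator function, and support function of a set $C$ are denoted by $\co C$, $\delta_C$, and $\sigma_C$. A {\em segment} always has distinct endpoints. Standard facts of convex analysis are used as in \cite{zal}.

Let $\Gamma(X)$ be the set of proper lower semicontinuous (l.s.c.) convex functions on $X$. For $f\in\Gamma(X)$, the biconjugate $f^{**}$ is defined on $X^{**}$, and its epigraph is the weak$^*$ closure of $\epi f$. The set $\dom\partial f:=\{x\mid\partial f(x)\ne\emptyset\}$ is dense in $\dom f$ by the Br\o ndsted--Rockafellar theorem \cite{br}.

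The {\em strong quasi-relative interior} and the {\em quasi-relative interior} of a subset $\Omega$ of a Banach space are, respectively,
\begin{align*}
\sqri(\Omega)&:=\{x\in\Omega\mid\cone(\Omega-x)\text{ is a closed subspace}\},\\
\qri(\Omega)&:=\{x\in\Omega\mid\overline{\cone}(\Omega-x)\text{ is a subspace}\},
\end{align*}
both taken in the norm topology. Nonempty closed convex subsets of separable Banach spaces have nonempty quasi-relative interiors \cite{bl}. The next notion comes from \cite{lmn}.

\begin{definition}
A set $\Omega\subset X$ is {\sc quasi-nearly convex} if $W\subset\Omega\subset\overline W$ for some convex set $W$ with $\qri(W)\neq\emptyset$.
\end{definition}

A subset of a separable Banach space is {\em Haar null} if it is contained in a Borel set all of whose translates are null for one and the same Borel probability measure. Such sets form a $\sigma$-ideal, which in $\R^n$ consists of the Lebesgue null sets \cite{chr}. By translation, the notion makes sense in any closed affine subspace.

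A maximal monotone operator $T\colon X\tto X^*$ is {\em of type {\rm(D)}} if
\begin{equation}\label{NI}
\inf\{\la u-v,x-z\ra\mid(x,u)\in\gph T\}\le0\quad\text{for all }v\in X^*,\ z\in X^{**}.
\end{equation}
Strictly speaking, this is Simons' condition (NI), which is equivalent to Gossez's original definition by \cite{mas}. We use only \eqref{NI}. It holds for all maximal monotone operators on reflexive spaces and for subdifferentials of all functions in $\Gamma(X)$; see \cite{simons}.

\begin{remark}\label{norm}
We call $f\in\Gamma(X)$ {\em normalized} if $f(0)=0$ and $\spn(\dom f)$ is dense in $X$. In this case we put
\begin{equation}\label{Cm}
C_m:=\{x\in X\mid\|x\|\le m,\ f(x)\le m\},\quad m\in\N.
\end{equation}
These sets are closed and convex, their union is $\dom f$, and $0\in C_1\subset C_m\subset mC_1$.

Any $f\in\Gamma(X)$ becomes normalized after translating it, adding a constant, and restricting it to $Y:=\overline{\spn}(\dom f)$. The restriction does not change $\dom\partial f$, by the Hahn--Banach theorem. It does not change $\dom f^{**}$ either, once $Y^{**}$ is identified with $Y^{\perp\perp}$. Likewise, let $T$ be maximal monotone of type (D) with $0\in\dom T$, and let $Y:=\overline{\spn}(\dom T)$. Extending functionals from $Y$ to $X$ shows that $x\mapsto\{u|_Y\mid u\in T(x)\}$ is maximal monotone of type (D) on $Y$, and it has the same domain as $T$.
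\end{remark}

\section{Generalized Relative Interiors in the Bidual Space}

This section presents several forms of the condition that separates the two sides of our dichotomy.

\begin{definition}
A nonempty bounded convex set $C\subset X$ is {\sc bidually solid} if its weak$^*$ closure in $X^{**}$ has nonempty norm interior. Equivalently, there are $e\in X^{**}$ and $r>0$ such that
\begin{equation}\label{solid}
\sigma_C(u)\ge\la u,e\ra+r\|u\|\quad\text{for all }u\in X^*.
\end{equation}
\end{definition}

The failure of this property is witnessed by finite families of functionals.

\begin{lemma}\label{balanced}
Let $C\subset X$ be a nonempty bounded convex set that is not bidually solid. Then for every $\eta>0$ there are unit vectors $v_1,\dots,v_N\in X^*$ and numbers $\mu_j>0$ such that
\begin{equation}\label{bal}
\sum_j\mu_j=1,\qquad\sum_j\mu_jv_j=0,\qquad\sum_j\mu_j\sigma_C(v_j)<\eta.
\end{equation}
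\end{lemma}
{\bf Proof.} Suppose that this fails for some $\eta>0$, and put $p(u):=\sigma_C(u)-\eta\|u\|$. By homogeneity, $\sum_jp(u_j)\ge0$ for every finite family with $\sum_ju_j=0$. Hence
$$
\tilde p(u):=\inf\Big\{\sum_jp(u_j)\;\Big|\;\sum_ju_j=u\Big\}
$$
satisfies $-p(-u)\le\tilde p(u)\le p(u)$. Thus $\tilde p$ is finite and sublinear, and so it has a linear minorant $e$. Since $C$ is bounded, $e\in X^{**}$. This gives \eqref{solid} with $r=\eta$, a contradiction. \h

The following characterization is due to Ravasini \cite{rav}, and to Matou\v skov\'a \cite{mat} in reflexive spaces. We include a short proof to keep the paper self-contained.

\begin{proposition}\label{haar}
A nonempty bounded closed convex subset $C$ of a separable Banach space is Haar null if and only if it is not bidually solid.
\end{proposition}
{\bf Proof.} Assume \eqref{solid}. If $x_1,\dots,x_N\in r\B$, then $(x_1,\dots,x_N)$ lies in the closure of the convex set $C^N-\{(z,\dots,z)\mid z\in X\}$. Indeed, a strictly separating functional $(u_1,\dots,u_N)$ would satisfy $\sum u_i=0$ and $\sum\la u_i,x_i\ra>\sum\sigma_C(u_i)\ge r\sum\|u_i\|$, which is impossible. Now take any nonempty compact set $K_1\subset2^{-1}r\B$. Scaling the above observation and applying it to finite nets, we find successively $z_j\in X$ and compact sets $K_{j+1}\subset2^{-j-1}r\B$ with $z_j+K_j\subset2^{-j}C+K_{j+1}$. Then $\|z_j\|=O(2^{-j})$ and $\sum_jz_j+K_1\subset C$. Every Borel probability measure charges a translate of some such $K_1$, so $C$ is not Haar null.

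Assume now that $C$ is not bidually solid. Fix $m\in\N$ and put $t_i:=2^{-m}4^{-i}$. Take $v_j,\mu_j$ as in \eqref{bal} with $\eta:=t_m/(6m)$, and take $d_j\in\B$ with $\la v_j,d_j\ra>1/2$. Let $J_1,\dots,J_m$ be independent random indices with law $(\mu_j)$, and let $S_i:=\sum_{l\le i}t_ld_{J_l}$. Then
$$
\la v_{J_{i+1}},S_k-S_i\ra>t_{i+1}/6\quad\text{for }i<k\le m.
$$
For each $y\in C$, the random variable $\sigma_C(v_{J_{i+1}})-\la v_{J_{i+1}},y\ra$ is nonnegative with mean less than $\eta$. Fix $x\in X$ and $i<m$. By Markov's inequality, the probability that $x+S_i\in C$ and also $x+S_k\in C$ for some $k>i$ is at most $1/m$. Thus the expected number of indices $i$ with $x+S_i\in C$ is at most $2$. Put $\xi_m:=S_I$, where $I$ is uniform on $\{1,\dots,m\}$ and independent of the $J_l$. Then $\|\xi_m\|\le2^{-m}$ and $\mathbb P(x+\xi_m\in C)\le2/m$ for all $x$. If the $\xi_m$ are taken independent, the law of $\sum_m\xi_m$ vanishes on every translate of $C$. \h

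Next we pass from bounded sets to effective domains.

\begin{proposition}\label{equiv}
For a normalized function $f\in\Gamma(X)$, the following are equivalent:
\begin{enumerate}
\item Some (equivalently, each) set $C_m$ in \eqref{Cm} is bidually solid.
\item $\sqri(\dom f^{**})\ne\emptyset$.
\end{enumerate}
If $X$ is separable, they hold if and only if $\dom f$ is not Haar null.
\end{proposition}
{\bf Proof.} The inclusions $C_1\subset C_m\subset mC_1$ give the equivalence within (a). The last assertion then follows from Proposition~\ref{haar}. Since $f^{**}\le1$ on the weak$^*$ closure of $C_1$, condition (a) implies that $\dom f^{**}$ has interior points, which yields (b).

Conversely, let $e\in\sqri(\dom f^{**})$. The closed subspace $Z:=\cone(\dom f^{**}-e)$ contains $\dom f-\dom f$, and hence contains $X$. The l.s.c.\ convex function $f^{**}(e+\cdot)$ has an absorbing domain in the Banach space $Z$, so it is bounded above near the origin of $Z$. Thus $f^{**}\le R$ on $e+r\B$ for some $R,r>0$. It follows that $f^*(u)\ge\la u,e\ra+r\|u\|-R$ on $X^*$, and therefore $f^{**}\le R$ on the ball of $X^{**}$ with center $e$ and radius $r$. Shrinking this ball toward the origin, we obtain a ball of $X^{**}$ whose points $z$ satisfy $\|z\|\le1$ and $f^{**}(z)<1$. Each such $z$ lies in the weak$^*$ closure of $S:=\{x\mid f(x)\le1\}$. Since $C_1=S\cap\B$ and $0\in S\cap\operatorname{int}\B$, we get
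$$
\sigma_{C_1}(u)=\inf_{v\in X^*}\big\{\sigma_S(v)+\|u-v\|\big\}\ge\la u,z\ra\quad\text{for all }u\in X^*.
$$
Hence the weak$^*$ closure of $C_1$ contains a ball. \h

\section{Quasi-Near Convexity of Domains of Monotone Operators}

In this section we prove the positive results. An interior point $e$ in the bidual cannot itself be the endpoint of segments in $X$. We therefore construct a point of $X$ that plays the role of $e$ with respect to a prescribed $\sigma$-compact set.

To treat operators and functions together, we use convex representations as in \cite{fitz,mas,vz}. Let $h\colon X\times X^*\to(-\infty,\infty]$ be proper, convex, and l.s.c.\ in the product of the norm and weak$^*$ topologies. Suppose that
\begin{equation}\label{rep}
h(x,u)\ge\la u,x\ra\quad\text{and}\quad h^*(v,z):=\sup_{x,u}\big\{\la v,x\ra+\la u,z\ra-h(x,u)\big\}\ge\la v,z\ra
\end{equation}
on $X\times X^*$ and $X^*\times X^{**}$, respectively. Define
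$$
\Delta(x,u):=h(x,u)-\la u,x\ra,\qquad T_h(x):=\{u\mid\Delta(x,u)=0\},
$$
and let $D_h$ be the projection of $\dom h$ onto $X$. The set $D_h$ is convex and contains $\dom T_h$. Applying the first inequality in \eqref{rep} at the midpoint of $(x,u)$ and $(x',u')$ gives the well-known estimate
\begin{equation}\label{mono}
\la u-u',x-x'\ra\ge-2\Delta(x,u)-2\Delta(x',u').
\end{equation}

Our standing assumption is the following.

{\bf(S)} {\em There are a bounded convex set $C\subset X$ satisfying \eqref{solid} with some $e$ and $r$, and a number $R$, such that each $c\in C$ admits $v\in X^*$ with $\|v\|\le R$ and $\Delta(c,v)\le R$.}

If $\Delta(x,u)\le1$, then \eqref{mono} and (S) give $\la u,c\ra\le\la u,x\ra+R\|x-c\|+2+2R$ for all $c\in C$. Taking the supremum over $c$ and using \eqref{solid}, we find a constant $K_0$ such that
\begin{equation}\label{coer}
r\|u\|\le\la u,x-e\ra+K_0(1+\|x\|)\quad\text{whenever }\Delta(x,u)\le1.
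\end{equation}

The next lemma is the inductive step of the construction. Fenchel duality yields its last inequality on average, for any prescribed weights. A fixed point argument, modeled on the Gale--Nikaid\^o--Debreu lemma of equilibrium theory \cite{debreu}, then yields it for each index separately.

\begin{lemma}\label{step}
Assume {\rm(S)}. Let $x_1,\dots,x_N\in D_h$, $s_1,\dots,s_N\in(0,1)$, $\ve\in(0,1)$, and let $U\subset X^*$ be finite. Then there are $c\in C$ and $(y_i,u_i)\in X\times X^*$ such that $|\la u,c-e\ra|\le\ve$ for all $u\in U$ and
$$
\|y_i-(1-s_i)x_i-s_ic\|\le\ve,\qquad\Delta(y_i,u_i)\le\ve,\qquad\la u_i,c-e\ra\le\ve\quad\text{for all }i.
$$
\end{lemma}
{\bf Proof.} By \eqref{solid}, the point $e$ lies in the weak$^*$ closure of $C$. Hence it lies in the weak$^*$ closure of $C':=\{c\in C\mid|\la u,c-e\ra|\le\ve\text{ for all }u\in U\}$. Consider the bounded convex set
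$$
\Omega:=\{(c,\dots,c)\mid c\in C'\}+(\ve\B)^N\subset X^N.
$$
Its support function satisfies
\begin{equation}\label{sO}
\sigma_\Omega(v_1,\dots,v_N)=\sigma_{C'}\Big(\sum_iv_i\Big)+\ve\sum_i\|v_i\|\ge\sum_i\big(\la v_i,e\ra+\ve\|v_i\|\big).
\end{equation}
Define the convex functions
$$
h_i(c,u):=s_i^{-1}\big[h\big((1-s_i)x_i+s_ic,u\big)-(1-s_i)\la u,x_i\ra\big].
$$
By \eqref{rep}, their conjugates satisfy
\begin{equation}\label{hi}
h_i^*(v,z)=s_i^{-1}\big[h^*\big(v,(1-s_i)x_i+s_iz\big)-(1-s_i)\la v,x_i\ra\big]\ge\la v,z\ra.
\end{equation}
Let $\delta\in(0,1/(2N))$ be specified later, and let $S:=\{\mu\in\R^N\mid\mu_i\ge\delta,\ \sum\mu_i=1\}$. For $\mu\in S$, $\mathbf c=(c_i)\in X^N$, and $\mathbf u=(u_i)\in(X^*)^N$, write $\mu\mathbf u:=(\mu_iu_i)$ and $\Phi_\mu:=F_1+F_2$, where
$$
F_1(\mathbf c,\mathbf u):=\sum_i\mu_ih_i(c_i,u_i),\qquad F_2(\mathbf c,\mathbf u):=\delta_\Omega(\mathbf c)+\sigma_\Omega(-\mu\mathbf u).
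$$

{\em Step 1: $\inf\Phi_\mu\le0$ for every $\mu\in S$.} For $c\in C'$, the point $(c,\dots,c)$ is interior to $\Omega$, and $(1-s_i)x_i+s_ic\in D_h$. Thus $F_2$ is finite and continuous at some point of $\dom F_1$. Fenchel's duality theorem gives
$$
\inf\Phi_\mu=\sup\big\{-F_1^*(\mu\mathbf v,\mu\mathbf z)-F_2^*(-\mu\mathbf v,-\mu\mathbf z)\;\big|\;\mathbf v\in(X^*)^N,\ \mathbf z\in(X^{**})^N\big\}.
$$
By \eqref{hi} we have $F_1^*(\mu\mathbf v,\mu\mathbf z)\ge\sum\mu_i\la v_i,z_i\ra$. The value $F_2^*(-\mu\mathbf v,-\mu\mathbf z)$ is infinite unless $\mathbf z$ lies in the weak$^*$ closure of $\Omega$. In the latter case it equals $\sigma_\Omega(-\mu\mathbf v)\ge-\sum\mu_i\la v_i,z_i\ra$. This proves the claim.

{\em Step 2: a continuous selection.} For each $\mu\in S$ choose a point at which $\Phi_\mu<\delta\ve$. The same point satisfies $\Phi_\nu<\delta\ve$ for all $\nu\in S$ near $\mu$. Since every $\Phi_\nu$ is convex, a finite partition of unity on $S$ gives a norm continuous mapping $\mu\mapsto(\mathbf c(\mu),\mathbf u(\mu))$ with $\Phi_\mu(\mathbf c(\mu),\mathbf u(\mu))<\delta\ve$. Suppressing the argument $\mu$, put
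$$
y_i:=(1-s_i)x_i+s_ic_i,\qquad\zeta_i:=\la u_i,c_i-e\ra+\ve\|u_i\|.
$$
Then
$$
\Phi_\mu(\mathbf c,\mathbf u)=\sum_i\frac{\mu_i}{s_i}\Delta(y_i,u_i)+\Big[\sigma_\Omega(-\mu\mathbf u)+\sum_i\mu_i\la u_i,c_i\ra\Big].
$$
The bracket is nonnegative because $\mathbf c\in\Omega$, and it is at least $\sum\mu_i\zeta_i$ by \eqref{sO}. Consequently,
\begin{equation}\label{walras}
\Delta(y_i,u_i)\le\ve\ \text{ for all }i,\qquad\sum_i\mu_i\zeta_i\le\delta.
\end{equation}
Moreover, $\zeta_i\ge-M$ for a constant $M\ge0$ independent of $\mu$ and $\delta$. To see this, write
$$
\la u_i,c_i-e\ra=\la u_i,y_i-e\ra+\frac{1-s_i}{s_i}\la u_i,y_i-x_i\ra,
$$
and note that $y_i$ stays in a fixed bounded set. The first term is bounded below by \eqref{coer}. So is the second, by \eqref{mono} applied with a fixed point $(x_i,v_i)\in\dom h$.

{\em Step 3: the choice of weights.} By Brouwer's theorem, some $\mu\in S$ is the Euclidean projection of $\mu+\zeta(\mu)$ onto $S$. For this $\mu$ and all $\nu\in S$, we have $\sum\nu_j\zeta_j\le\sum\mu_j\zeta_j\le\delta$. Given $i$, take $\nu_j=\delta$ for all $j\ne i$. Then $\nu_i\ge1/2$, and so $\zeta_i\le2\delta(1+NM)$. This is at most $\ve$ if $\delta$ was chosen small enough. Finally, pick $c\in C'$ with $\|c_i-c\|\le\ve$ for all $i$. Then $\la u_i,c-e\ra\le\zeta_i\le\ve$, and the other conclusions follow from \eqref{walras} and the definitions of $y_i$ and $C'$. \h

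We can now establish a {\em line segment principle} that needs no interior points in $X$. It is valid in arbitrary Banach spaces.

\begin{theorem}\label{segment}
Assume {\rm(S)}. For every $\sigma$-compact set $A\subset\overline{D_h}$ there is $w\in X$ such that
$$
(1-t)x+tw\in\dom T_h\quad\text{for all }x\in A\text{ and }t\in(0,1].
$$
\end{theorem}
{\bf Proof.} Write $A$ as an increasing union of compact sets $A_k$, and put $\ve_k:=4^{-k}$. We choose points $c_k\in C$ and finite sets $U_k\subset X^*$ inductively, starting with any $c_1\in C$ and $U_1:=\emptyset$. Given $c_1,\dots,c_k$ and $U_k$, define for $x\in A$ and $\theta\ge0$
$$
p_k(x,\theta):=\frac{\theta x+\sum_{j=1}^k2^{-j}c_j}{\theta+1-2^{-k}},\qquad s_k(\theta):=\frac{2^{-k-1}}{\theta+1-2^{-k-1}}.
$$
The pairs $(p_k(x,\theta),s_k(\theta))$ with $x\in A_k$ and $0\le\theta\le k$ form a compact subset of $\overline{D_h}\times(0,1)$. Hence there is a finite subset of $D_h\times(0,1)$ that contains, for each such pair $(p,s)$, a pair $(p',s')$ with
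$$
\|(1-s)p+sc-(1-s')p'-s'c\|\le\ve_{k+1}\quad\text{for all }c\in C.
$$
Apply Lemma~\ref{step} to this finite set with $\ve=\ve_{k+1}$ and $U=U_k$. Let $c_{k+1}$ be the resulting point $c$, and let $U_{k+1}$ be the resulting set of functionals $u_i$. This completes the induction. Put $w:=\sum_j2^{-j}c_j$.

Fix $x\in A$ and $t\in(0,1]$, let $\theta:=(1-t)/t$, and omit these arguments from the notation. We have
\begin{equation}\label{rec}
p_{k+1}=(1-s_k)p_k+s_kc_{k+1},\qquad p_k\to p:=(1-t)x+tw.
\end{equation}
For all large $k$, the construction provides $y_k\in X$ and $u_k\in U_k$ such that
\begin{equation}\label{props}
\|y_k-p_k\|\le2\ve_k,\quad\Delta(y_k,u_k)\le\ve_k,\quad\la u_k,c_k-e\ra\le\ve_k,\quad|\la u_k,c_{k+1}-e\ra|\le\ve_k.
\end{equation}
We claim that $\{u_k\}$ is bounded. Put $a_k:=\la u_k,p_k-e\ra$ and $b_k:=1+\max\{a_k,0\}$. By \eqref{coer} and \eqref{props},
$$
(r-2\ve_k)\|u_k\|\le a_k+K_0(1+\|y_k\|).
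$$
Thus $\|u_k\|\le K_1b_k$ for some constant $K_1$ and all large $k$. Applying \eqref{mono} to $(y_k,u_k)$ and $(y_{k+1},u_{k+1})$, and using $p_{k+1}-p_k=s_k(c_{k+1}-p_k)$, we get
$$
\la u_{k+1}-u_k,p_k-c_{k+1}\ra\le\rho_k:=\frac{4\ve_k}{s_k}\big(1+\|u_k\|+\|u_{k+1}\|\big).
$$
Since $\la u_k,p_k-c_{k+1}\ra\le a_k+\ve_k$, it follows from \eqref{rec} and \eqref{props} that
$$
a_{k+1}=(1-s_k)\la u_{k+1},p_k-c_{k+1}\ra+\la u_{k+1},c_{k+1}-e\ra\le(1-s_k)a_k+2\ve_k+\rho_k.
$$
Here $\ve_k/s_k\le2(\theta+1)2^{-k}$. Therefore $b_{k+1}\le b_k+K_22^{-k}(b_k+b_{k+1})$ for some constant $K_2$ and all large $k$. This shows that $\{b_k\}$ is bounded, and so is $\{u_k\}$.

Let $u$ be a weak$^*$ cluster point of $\{u_k\}$. Since $y_k\to p$ in norm and $h(y_k,u_k)\le\la u_k,y_k\ra+\ve_k$, the lower semicontinuity of $h$ gives $h(p,u)\le\la u,p\ra$. Thus $u\in T_h(p)$. \h

Here is the resulting extension of Minty's theorem.

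\begin{theorem}\label{positive}
Let $X$ be a separable Banach space.
\begin{enumerate}
\item If $T\colon X\tto X^*$ is maximal monotone of type {\rm(D)} and $\co(\dom T)$ is not Haar null in its closed affine hull, then $\dom T$ is quasi-nearly convex.
\item If $f\in\Gamma(X)$ and $\dom f$ is not Haar null in its closed affine hull, then $\dom\partial f$ is quasi-nearly convex.
\end{enumerate}
\end{theorem}
{\bf Proof.} By Remark~\ref{norm}, we may assume that the closed affine hull is $X$, and in (b) that $f$ is normalized. We first verify (S) in both cases.

In (a), let $h$ be the Fitzpatrick function
$$
h(x,u):=\sup\big\{\la u,y\ra+\la v,x\ra-\la v,y\ra\;\big|\;(y,v)\in\gph T\big\}.
$$
It is convex and has the required semicontinuity. Maximal monotonicity gives $\Delta\ge0$ and $T_h=T$. Restricting the supremum that defines $h^*$ to $\gph T$ and using \eqref{NI}, we obtain the second inequality in \eqref{rep}. The set $\co(\dom T)$ is the union of the sets
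$$
C^{(n)}:=\co\big\{x\in n\B\;\big|\;\|u\|\le n\text{ for some }u\in T(x)\big\},\quad n\in\N.
$$
One of them is not Haar null. It is bidually solid by Proposition~\ref{haar} applied to its closure. The convexity of $h$ then gives (S) with $R=2n^2$.

In (b), let $h(x,u):=f(x)+f^*(u)$. Then \eqref{rep} follows from the Fenchel--Young inequality, and $T_h=\partial f$. The set $C_1$ is bidually solid by Proposition~\ref{equiv}, so (S) holds with $C=C_1$ and any fixed $v\in\dom f^*$.

In either case, put $K:=\overline{D_h}$ and choose $a\in\qri(K)$. Let $A$ be the convex hull of a countable dense subset of $K$ containing $a$. Then $A$ is $\sigma$-compact. With $w$ from Theorem~\ref{segment}, the set
$$
W:=\{(1-t)x+tw\mid x\in A,\ 0<t\le1\}
$$
is convex, and $W\subset\dom T_h\subset K=\overline W$. For $b:=(a+w)/2\in W$, we have $K-b\supset\frac12(K-a)$. Hence
$$
\overline{\cone}(W-b)=\overline{\cone}(K-b)\supset\overline{\cone}(K-a)=X,
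$$
which shows that $b\in\qri(W)$. \h

\section{Subdifferential Domains without Line Segments}

This section shows that the hypothesis of Theorem~\ref{positive}(b) cannot be weakened. Throughout, $X$ is an arbitrary Banach space and $f\in\Gamma(X)$ is a normalized function with $\sqri(\dom f^{**})=\emptyset$. By Proposition~\ref{equiv}, none of the sets $C_m$ is bidually solid. Consider the space
\begin{equation}\label{F}
\F:=\{g\in\Gamma(X)\mid g\ge f\text{ and }g\text{ is bounded on each }C_m\}
\end{equation}
with the metric $\sum_m2^{-m}\min\{1,\sup_{C_m}|g-g'|\}$. It contains $f$, and all its members have the same effective domain as $f$. The space $\F$ is complete. Indeed, the limit $g$ of a Cauchy sequence is convex, satisfies $g\ge f$, and is bounded and l.s.c.\ on each $C_m$. It is then l.s.c.\ on $X$, since $\{x\in m\B\mid g(x)\le m\}\subset C_m$.

For a proper convex function $\psi$ that is bounded below, and for $L>0$, the envelope
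$$
\psi_L(x):=\inf_{y\in X}\{\psi(y)+L\|x-y\|\}
$$
is convex and $L$-Lipschitz, and $\psi_L\le\psi$.

Fix a unit vector $\ell\in X^*$ and $n\in\N$. A segment $[a,b]\subset C_n$ is called {\em admissible} if $\la\ell,b-a\ra\ge1/n$. For $\gamma>0$, put
\begin{equation}\label{G}
G_\gamma(\psi):=\{x\in\dom\psi\mid\psi(x)\le\psi(y)+n\|y-x\|+\gamma\text{ for all }y\in X\}.
\end{equation}
These are the points at which $\psi$ approximately has slope at most $n$. The next lemma is the core of the section.

\begin{lemma}\label{key}
Let $g\in\F$, $m\ge n$, $\ve\in(0,1)$, and $E:=C_m$. Then there are $\gamma>0$ and a proper convex function $\psi\ge g$ with $\dom\psi\subset E$ such that:
\begin{enumerate}
\item $\psi_{n+1}\le g+3\ve$ on $E$.
\item Every admissible segment contains a point at distance at least $\gamma$ from $G_\gamma(\psi)$.
\end{enumerate}
\end{lemma}
{\bf Proof.} Choose $R\ge1$ such that $\|x\|\le R$ and $|g(x)|\le R$ on $E$. We use two different constructions, depending on the width
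$$
\omega:=\inf\{\sigma_E(v)+\sigma_E(-v)\mid\|v\|=1\}.
$$

{\bf Case (A): $\omega>0$.} We add to $g$ a uniformly small maximum of steep functions. Their curvatures along $\ell$ are distinct, so they cannot stay tied along a segment. Where one of them dominates, the slope is large.

Choose $M>0$ with $M\omega/4\ge2R(n+1)+1$. Then choose $\eta\in(0,1)$ with $\eta\le\omega/8$ and $2M\eta\le\ve$. Take $v_1,\dots,v_N$ and $\mu_j$ from Lemma~\ref{balanced} applied to $E$, and take distinct numbers $\tau_j\in(0,\eta/R^2]$. Define
$$
q_j(x):=\la v_j,x\ra-\sigma_E(v_j)+\eta+\tau_j\la\ell,x\ra^2,\qquad q:=\max_jq_j,\qquad\psi:=g+Mq+\delta_E.
$$
By \eqref{bal} we have $q\ge\sum\mu_jq_j>0$, and clearly $q\le2\eta$ on $E$. Hence $g\le\psi\le g+\ve$ on $E$, which gives (a).

Let $\tau:=\min_{i\ne j}|\tau_i-\tau_j|$, and choose $\alpha\in(0,1)$ with $4nN^2\sqrt{\alpha/\tau}<1$. Put
$$
\rho:=\alpha/6,\qquad t:=\rho/(4R),\qquad\gamma:=t/2.
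$$
Let $[a,b]$ be admissible. For $i\neq j$, the function $\lambda\mapsto(q_i-q_j)(a+\lambda(b-a))$ is a quadratic polynomial whose leading coefficient has modulus at least $\tau/n^2$. Its modulus can be less than $\alpha$ only within distance $n\sqrt{\alpha/\tau}$ of one of its two complex roots. By the choice of $\alpha$, these exceptional sets do not cover $[0,1]$. Hence there are $x\in[a,b]$ and $j$ such that $q_j(x)\ge q_i(x)+\alpha$ for all $i\ne j$. All the $q_i$ are $3$-Lipschitz on $E$, so $q=q_j$ on $E\cap(x+\rho\B)$.

Choose $c\in E$ with $\la v_j,c\ra\le\sigma_E(v_j)-\omega/2$. Then $q_j(c)\le-\omega/4$. Given $y\in E$ with $\|y-x\|<\gamma$, put $y':=y+t(c-y)$. Both $y$ and $y'$ lie in $E\cap(x+\rho\B)$. By convexity and $q(y)\ge0$, we have
$$
q(y')\le q(y)-t\omega/4,\qquad g(y')\le g(y)+2Rt,\qquad\|y'-y\|\le2Rt.
$$
It follows that $\psi(y')+n\|y'-y\|\le\psi(y)-t$. Thus $y\notin G_\gamma(\psi)$, which proves (b).

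{\bf Case (B): $\omega=0$.} We make the function flat along a very short direction and tilt it in that direction, with a sign that alternates rapidly along $\ell$. This forces the points of small slope to zigzag.

First we observe that for every $\eta>0$ there are $c^+,c^-\in E$ and $v\in X^*$ such that
\begin{equation}\label{short}
\|c^+-c^-\|\le\eta,\qquad\la v,c^+-c^-\ra\ge\tfrac12,\qquad|\la v,x\ra|\le1\ \text{ on }E.
\end{equation}
Indeed, the closed symmetric convex set $V:=\overline{E-E}$ contains $E$, and it contains no ball because $\omega=0$. Its gauge is finite on the dense subspace $\spn E$, and so it cannot be dominated there by a multiple of the norm. Hence some $d$ with $\|d\|<\eta$ has gauge $1$. Separating $\frac32d$ from $V$ gives $v$ with $\sigma_V(v)\le1$ and $\la v,d\ra>\frac23$. It remains to approximate $d\in V$ by an element of $E-E$.

{\em The parameters.} Choose $s\in(0,1)$ and $\kappa>0$ such that
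$$
2sR(n+2)\le\ve,\qquad\kappa(R^2+2)\le\ve,\qquad2\kappa(R+1)\le1.
$$
Put $L:=n+2$ and $\theta:=s/(32L)$. Then choose an integer $k\ge4n$ so large that
\begin{equation}\label{k}
\frac{2n^2(n+1)}k+2\lambda\le\frac{\theta\ve}2,\quad\text{where }\lambda:=\frac\kappa{8k^2}.
\end{equation}
Finally, let $\eta>0$ be small, take $c^\pm$ and $v$ as in \eqref{short}, and put $\gamma:=\eta/(1+\|v\|)$. Below, the constants in $O(\eta)$ depend only on the parameters chosen before $\eta$. In particular, they do not depend on $c^\pm$, on $v$, or on the segment considered.

{\em The function $\psi$.} With $t_j:=j/k$, define the convex function
$$
q(x):=\kappa+\max_{j\in\mathbb Z}\big\{\kappa\big(2t_j\la\ell,x\ra-t_j^2\big)+(-1)^j\lambda\la v,x\ra\big\}.
$$
We have $0\le q\le\ve$ on $E$. Without the terms containing $v$, this function would be $1$-Lipschitz on $E$. Therefore
\begin{equation}\label{Q1}
|q(y)-q(x)|\le\|y-x\|+2\lambda\quad\text{for }x,y\in E.
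\end{equation}
Consider the slabs $E_j:=\{x\in E\mid|\la\ell,x\ra-t_j|\le1/(4k)\}$. For $x\in E_j$ and $i\ne j$, we have $\kappa\big[(\la\ell,x\ra-t_i)^2-(\la\ell,x\ra-t_j)^2\big]\ge4\lambda$, so the maximum is attained at the index $j$. Thus
\begin{equation}\label{Q2}
q(y)-q(x)\le\|y-x\|+(-1)^j\lambda\la v,y-x\ra\quad\text{for }x,y\in E_j.
\end{equation}
Next define
$$
\hat g(x):=\inf\big\{(1-s)g(x')+sR\;\big|\;x=(1-s)x'+sc,\ x'\in E,\ c\in[c^-,c^+]\big\}.
$$
This function is convex, $\hat g\ge g$, and $\dom\hat g\subset E$. The infimum is attained on $\dom\hat g$ because $[c^-,c^+]$ is compact and $g+\delta_E$ is l.s.c. Using the point $(1-s)x+sc^+$ in the definition of $\hat g_{n+1}(x)$, we get $\hat g_{n+1}\le g+2sR(n+2)\le g+\ve$ on $E$. Put
$$
\varphi:=\max\{\hat g,\ \hat g_L+\ve\},\qquad\psi:=\varphi+q.
$$
Then $\hat g\le\varphi\le\hat g+\ve$ and $g\le\psi\le\hat g+2\ve$, which gives (a).

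{\em Proof of {\rm(b)}.} Suppose that all points of some admissible segment are at distance less than $\gamma$ from $G:=G_\gamma(\psi)$. Since $k\ge4n$, the functional $\ell$ takes on this segment the values $t_{j-1},t_j,t_{j+1}$ for some odd $j$. The corresponding three points are equally spaced, at distance at most $2n^2/k$ apart. Choose $x_1,x_0,x_2\in G$, in this order, within $\gamma$ of them. Then
\begin{equation}\label{mid}
\Big\|\frac{x_1+x_2}2-x_0\Big\|\le2\eta,\qquad\Big|\Big\la v,\frac{x_1+x_2}2-x_0\Big\ra\Big|\le2\eta,\qquad\|x_i-x_0\|\le\frac{2n^2}k+2\eta.
\end{equation}

For $i=1,2$, write $x_i=(1-s)x_i'+sc_i$ so that the infimum in $\hat g(x_i)$ is attained, and put $x_i^\pm:=(1-s)x_i'+sc^\pm$. Then $\hat g(x_i^\pm)\le\hat g(x_i)$ and $\|x_i^\pm-x_i\|\le\eta$. In particular, $\varphi(x_i^-)\le\varphi(x_i)+L\eta$. For small $\eta$, the points $x_i$ and $x_i^-$ lie in the same slab of even index. Since $x_i\in G$, it follows from \eqref{Q2} that $\la v,x_i^--x_i\ra\ge-O(\eta)$. Hence $\la v,x_i^+-x_i\ra\ge s/2-O(\eta)$ by \eqref{short}. In view of \eqref{mid}, the point $y:=(x_1^++x_2^+)/2$ satisfies
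\begin{equation}\label{y1}
\|y-x_0\|\le3\eta,\qquad\la v,y-x_0\ra\ge s/2-O(\eta).
\end{equation}
The inclusion $x_i\in G$ and \eqref{Q1} also give
$$
\hat g(x_i^+)\le\varphi(x_i)\le\varphi(x_0)+(n+1)\|x_i-x_0\|+2\lambda+\gamma.
$$
By \eqref{k}, \eqref{mid}, and convexity, we conclude that
\begin{equation}\label{y2}
\hat g(y)\le\varphi(x_0)+\theta\ve/2+O(\eta).
\end{equation}

To remove the excess in \eqref{y2}, choose $z$ with $\hat g(z)+L\|z-x_0\|\le\hat g_L(x_0)+\eta$. Then
\begin{equation}\label{z}
\varphi(z)\le\hat g(z)+\ve\le\varphi(x_0)-L\|z-x_0\|+\eta.
\end{equation}
Since $x_0\in G$ and $L=n+2$, it follows from \eqref{z} and \eqref{Q1} that $\|z-x_0\|\le2\lambda+2\eta$.

Now put $w:=(1-\theta)y+\theta z$. By \eqref{y2} and \eqref{z}, we have $\hat g(w)\le\varphi(x_0)-\theta\ve/2+O(\eta)$, which is at most $\varphi(x_0)$ for small $\eta$. As $\hat g_L$ is $L$-Lipschitz, this yields $\varphi(w)\le\varphi(x_0)+L\|w-x_0\|$. Moreover, \eqref{y1} and \eqref{short} give
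$$
\|w-x_0\|\le2\theta\lambda+O(\eta),\qquad\la v,w-x_0\ra\ge s/4-2\theta-O(\eta).
$$
Since $2\theta\lambda\le1/(8k)$, both $w$ and $x_0$ lie in the slab $E_j$ of odd index when $\eta$ is small. Using \eqref{Q2}, we arrive at
$$
\psi(w)+n\|w-x_0\|-\psi(x_0)\le2\theta\lambda(L+n+1)-\lambda\Big(\frac s4-2\theta\Big)+O(\eta)=-\frac{\lambda s}8+O(\eta).
$$
For small $\eta$ the right-hand side is less than $-\gamma$. This contradicts $x_0\in G$ and completes the proof of the lemma. \h

A Baire category argument now removes all segments at once.

\begin{theorem}\label{negative}
Let $f\in\Gamma(X)$ be normalized with $\sqri(\dom f^{**})=\emptyset$, and let $\mathcal L$ be a countable set of unit vectors in $X^*$. Then for all $g$ in a dense $G_\delta$ subset of $\F$, each $\ell\in\mathcal L$ is constant on each segment contained in $\dom\partial g$. In particular, if $X$ is separable, then $\dom\partial g$ contains no segment for all $g$ in a dense $G_\delta$ subset of $\F$.
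\end{theorem}
{\bf Proof.} For $\ell\in\mathcal L$ and $n\in\N$, let $\mathcal O(\ell,n)$ consist of those $g\in\F$ for which there are $\beta>0$ and $m\ge n$ with the following property: every admissible segment contains a point $x$ such that
\begin{equation}\label{O}
g(y)+n\|y-x\|\le g(x)-\beta\quad\text{for some }y\in C_m.
\end{equation}
This set is clearly open. To show that it is dense, take $g\in\F$, $m\ge n$, and $\ve\in(0,1)$. With $\psi$ and $\gamma$ from Lemma~\ref{key}, put $\tilde g:=\max\{g,\psi_{n+1}\}$. Then $\tilde g\in\F$, $\tilde g\le\psi$, and $g\le\tilde g\le g+3\ve$ on $C_m$.

Let $x$ be at distance at least $\gamma$ from $G_\gamma(\psi)$. We claim that $\psi_{n+1}(x)\ge\psi_n(x)+\gamma$. Otherwise, some $y$ satisfies
$$
\psi(y)+(n+1)\|y-x\|<\psi_n(x)+\gamma\le\psi_n(y)+n\|y-x\|+\gamma.
$$
Then $\psi(y)-\psi_n(y)+\|y-x\|<\gamma$, so $y\in G_\gamma(\psi)$ and $\|y-x\|<\gamma$, a contradiction. Now choose $y\in\dom\psi\subset C_m$ with $\psi(y)+n\|y-x\|\le\psi_n(x)+\gamma/2$. The claim gives
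$$
\tilde g(y)+n\|y-x\|\le\psi_{n+1}(x)-\gamma/2\le\tilde g(x)-\gamma/2.
$$
Hence $\tilde g\in\mathcal O(\ell,n)$ by Lemma~\ref{key}(b), and the density follows.

By Baire's theorem, the intersection of all the sets $\mathcal O(\ell,n)$ is a dense $G_\delta$ set. Let $g$ belong to it, and suppose that $[a,b]\subset\dom\partial g$ with $\la\ell,b-a\ra>0$ for some $\ell\in\mathcal L$. The closed sets
$$
K_n:=\{x\in[a,b]\mid g(x)\le g(y)+n\|y-x\|\text{ for all }y\in X\}
$$
increase and cover $[a,b]$. By Baire's theorem again, a fixed subsegment lies in $K_n$ for all large $n$. This subsegment is admissible for all large $n$, which contradicts \eqref{O}.

If $X$ is separable, choose $\mathcal L$ so that it separates the points of $X$. \h

\section{Characterizations of Quasi-Near Convexity of Subdifferential Domains}

We now combine the preceding results into the main theorem of the paper.

\begin{theorem}\label{main}
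Let $X$ be a separable Banach space, let $f\in\Gamma(X)$, and suppose that $D:=\dom f$ is not a singleton. The following assertions are equivalent:
\begin{enumerate}
\item $\sqri(\dom f^{**})\ne\emptyset$.
\item $D$ is not Haar null in its closed affine hull.
\item $\dom\partial g$ is quasi-nearly convex for every $g\in\Gamma(X)$ with $\dom g=D$.
\item $\dom\partial g$ contains a segment for every $g\in\Gamma(X)$ with $\dom g=D$.
\end{enumerate}
If they fail and $f$ is normalized, then the functions $g$ for which $\dom\partial g$ contains no segment form a residual subset of the space $\F$ in \eqref{F}.
\end{theorem}
{\bf Proof.} By Remark~\ref{norm}, we may assume that $f$ is normalized. Proposition~\ref{equiv} gives (a)$\Longleftrightarrow$(b). Theorem~\ref{positive}(b) applied to $g$ gives (b)$\Longrightarrow$(c). Since $\dom\partial g$ is dense in $D$, any dense convex subset of it has at least two points, and so (c)$\Longrightarrow$(d). The implication (d)$\Longrightarrow$(a) and the last assertion follow from Theorem~\ref{negative}. \h

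In reflexive spaces, separable or not, the classical interiority condition turns out to be necessary.

\begin{corollary}\label{refl}
Let $X$ be reflexive, and let $D=\dom f$ with $f\in\Gamma(X)$. Then $\dom\partial g$ is quasi-nearly convex for every $g\in\Gamma(X)$ with $\dom g=D$ if and only if $\sqri(D)\ne\emptyset$.
\end{corollary}
{\bf Proof.} Assume that $f$ is normalized, and note that $f^{**}=f$. If $\sqri(D)\ne\emptyset$, then $C_1$ has interior points by Proposition~\ref{equiv}. Every $g$ is then continuous, and hence subdifferentiable, on the dense convex subset $\operatorname{int}D$ of $D$. If $\sqri(D)=\emptyset$, apply Theorem~\ref{negative} with $\mathcal L=\{\ell\}$ for any unit vector $\ell\in X^*$. For the resulting $g$, the functional $\ell$ is constant on every convex subset of $\dom\partial g$. It is not constant on $D$, so no such subset is dense. \h

The next corollary shows that no assumption on the closure of the domain, other than finite dimensionality, can guarantee Minty's conclusion.

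\begin{corollary}\label{everyK}
Let $K$ be a separable infinite-dimensional closed convex subset of a Banach space $X$. Then there is $g\in\Gamma(X)$ such that $\dom\partial g$ is a dense subset of $K$ containing no segment. Consequently, all maximal monotone operators on $X$ have quasi-nearly convex domains if and only if $\dim X<\infty$.
\end{corollary}
{\bf Proof.} We may assume that $0\in K$ and $X=\overline{\spn}\,K$. Let $\{a_j\}$ be dense in $K$, and let $Q$ be the closed convex hull of the null sequence $\{a_j/(j+j\|a_j\|)\}$. Then $Q$ is compact and contains the origin. Let $f$ be the sum of $\delta_K$ and the gauge of $Q$. This function is normalized, and its effective domain is dense in $K$. The set $C_1\subset Q$ is compact and therefore not bidually solid. The first assertion now follows from Proposition~\ref{equiv} and Theorem~\ref{negative}. The second follows from the first, the maximal monotonicity of subdifferentials, and Minty's theorem. \h

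Taking $K=X=\ell_2$, we obtain a proximal mapping $(I+\partial g)^{-1}$ whose range is dense in $\ell_2$ and contains no segment.

One may ask whether Theorem~\ref{negative} can be improved so as to exclude three collinear points. In general it cannot.

\begin{proposition}\label{finite}
Let $f\in\Gamma(X)$ be such that $\aff(\dom f)$ is closed. Then for any $a_1,\dots,a_N\in\dom f$ and $t\in(0,1)$ there is $w\in X$ with $(1-t)a_i+tw\in\dom\partial f$ for all $i$.
\end{proposition}
{\bf Proof.} Assume that $f$ is normalized. Then $C_1-C_1$ is absorbing, so it contains a ball $r\B$ by the Robinson--Ursescu theorem. The function $F(w):=\sum_if((1-t)a_i+tw)$ belongs to $\Gamma(X)$. Choose $w\in\dom\partial F$ and put $x_i:=(1-t)a_i+tw$. By symmetry, it suffices to show that $x_1\in\dom\partial f$.

Let $d\ne0$ be such that $s:=\|d\|/(tr)\le1/2$. Write $(1-s)d/(st)=c-c'$ with $c,c'\in C_1$, and put $w':=(1-s)w+sc$. Then
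\begin{align*}
(1-t)a_1+tw'&=(1-s)(x_1+d)+s\big((1-t)a_1+tc'\big),\\
(1-t)a_i+tw'&=(1-s)x_i+s\big((1-t)a_i+tc\big)\quad\text{for }i\ge2.
\end{align*}
Convexity gives $F(w')\le F(w)+(1-s)\big(f(x_1+d)-f(x_1)\big)+O(s)$. On the other hand, $F(w')\ge F(w)-O(s)$ because $\partial F(w)\ne\emptyset$. Hence $f(x_1+d)\ge f(x_1)-O(\|d\|)$ for all small $d$, which means that $\partial f(x_1)\ne\emptyset$. \h

We finish with two cones that the generalized relative interiors in $X$ do not distinguish, but that lie on opposite sides of the dichotomy.

\begin{example}
Let $D$ be the positive cone of $c_0$ or of $\ell_p$ with $1<p<\infty$. In both cases $\aff(D)$ is the whole space, $\sqri(D)=\emptyset$, and $\qri(D)$ consists of the sequences with all terms positive.
\begin{enumerate}
\item In $c_0$, the domain of $\delta_D^{**}$ is the positive cone of $\ell_\infty$, which has interior points. By Theorem~\ref{main}, $\dom\partial g$ is quasi-nearly convex for {\em every} $g\in\Gamma(c_0)$ with $\dom g=D$.
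\item In $\ell_p$, take $f=\delta_D$ in \eqref{F}. For a generic $g\in\F$, the set $\dom\partial g$ contains no segment. Nevertheless, by Proposition~\ref{finite}, it contains a homothetic copy of every finite subset of $\ell_p$, since every such set has a translate in $D$.
\end{enumerate}
The behavior in (a) occurs in every separable nonreflexive space. By \cite{ms}, such a space contains a closed convex set that has empty interior and contains a translate of every compact set. This set is not Haar null, although its strong quasi-relative interior is empty.
\end{example}

\end{document}
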